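# One Refined Gomory-Chvátal Cut or Exponentially Many: The M-Closure Is $\Sigma_2^p$-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

An M-cut, introduced by Dunkel and Schulz, lowers the right-hand side of a valid inequality to the largest value attained by a 0/1-point that satisfies it. We consider polytopes in $[0,1]^n$ without integer points, given by inequalities with coefficients in binary. We prove that, for some $\varepsilon>0$, it is $\Sigma_2^p$-hard to distinguish those that a single M-cut makes empty from those that need more than $2^{n^\varepsilon}$ cuts, even if a cut may be any 0/1-consequence of $n^\varepsilon$ valid inequalities. We deduce that the validity problems for the M-closure and the knapsack closure are $\Sigma_2^p$-complete. Unless the polynomial hierarchy collapses, short proofs with these cuts cannot be found in polynomial time even with an oracle for integer programming.

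**1. Introduction** A family of cutting planes is useful only if one can find the members that matter. For Gomory-Chvátal cuts, the difficulty of this task is well understood. It is NP-complete to decide whether a given point violates such a cut (Eisenbrand 1999), and also to decide whether the closure of a polytope in the unit cube is empty (Cornuéjols, Lee, and Li 2020). In particular, the task is no harder than integer programming, and a violated cut can be computed by solving one mixed-integer program (Fischetti and Lodi 2007).

When all variables are binary, rounding can be improved. Dunkel and Schulz (2012) proposed to lower the right-hand side of a valid inequality until its hyperplane meets a vertex of the cube. They called the result an M-cut, and showed that the intersection $M(P)$ of all M-cuts of a rational polytope $P\subseteq[0,1]^n$ is a polytope. Stronger families arise if one admits every inequality that holds for the 0/1-solutions of one valid inequality (Fischetti and Lodi 2010), or of $k$ of them (Dash and Dubey 2021). The case $k=1$ gives the knapsack closure, and the case $k=2$ corresponds to the semantic cutting planes proof system (Filmus, Hrubeš, and Lauria 2016). The rank of these procedures has received some attention (Pokutta 2011; Dash and Dubey 2021). The quadratic bound on the M-rank conjectured by Dunkel and Schulz now follows from the work of Del Pia (2026).

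The cost of the added strength has been less clear. Computing the M-cut in a given direction is a knapsack problem. If knapsack problems could be solved for free, could one also choose good directions? Dunkel and Schulz (2012, Theorem 5.2) state that deciding the validity of an inequality for $M(P)$ is coNP-complete, which would suggest a positive answer.

We show that the answer is negative, even if the cuts chosen may be far worse than the best ones. Given a formula $\exists y\,\forall y'\,\varphi(y,y')$, we construct in polynomial time a polytope $P\subseteq[0,1]^n$ without integer points, whose coefficients are written in binary. If the formula is true, one M-cut makes $P$ empty. If it is false, more than $2^{n^\varepsilon}$ cuts are needed, even if each of them is derived from $n^\varepsilon$ inequalities and branching on variables is allowed. Here $\varepsilon>0$ is an absolute constant.

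It follows that the validity problem is $\Sigma_2^p$-complete for the M-closure, for the knapsack closure, and for the closure obtained from any fixed number of inequalities. Hence the containment in coNP mentioned above fails, unless NP = coNP. The corresponding membership problems are $\Sigma_2^p$-hard under Turing reductions. Moreover, unless the polynomial hierarchy collapses, no polynomial-time algorithm with an NP oracle can always find a proof of infeasibility with these cuts when a proof with one M-cut exists. In this sense, choosing the cuts is harder than solving the integer program.

Two earlier results are closest to ours. Lodi, Ralphs, and Woeginger (2014) interpreted separation as bilevel programming and exhibited a different class of inequalities whose separation is hard for the second level of the polynomial hierarchy. Göös, Koroth, Mertz, and Pitassi (2020), building on Atserias and Müller (2020), proved that it is NP-hard to distinguish CNF formulas with polynomial-size cutting-plane refutations from those that need exponential size, even in the semantic system. Our theorem concerns systems of linear inequalities instead of CNF formulas. In that setting, it raises the hardness from NP to $\Sigma_2^p$ and shortens the short proof to one cut, which makes it applicable to elementary closures.

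Section 2 fixes the terminology. Section 3 describes the polytope and treats true formulas. Section 4 contains the lower bound for false formulas and the main theorem. We derive the consequences in Section 5 and close with some open questions in Section 6.

**2. Cuts from Several Rows** We write $[m]=\{1,\dots,m\}$, and $\mathbf 1$ denotes an all-ones vector. For a non-empty rational polytope $P\subseteq[0,1]^n$ and $a\in\mathbb Z^n$, let $a_P:=\max\{ax\mid x\in P\}$. The *M-cut* with normal vector $a$ is
$$ax\le \max\{az\mid z\in\{0,1\}^n,\ az\le a_P\},$$
and $M(P)$ is the set of points that satisfy all M-cuts.

For $k\ge1$, a *$k$-row cut* for $P$ is an inequality that holds for all 0/1-solutions of some $k$ valid inequalities for $P$. We call these inequalities its *premises*. Gomory-Chvátal cuts and M-cuts are 1-row cuts. Split cuts are 2-row cuts, because one valid inequality implies the cut on each side of the disjunction. The $k$-row cuts define the closure $K_k(P)$, whose $r$-th iterate is denoted by $K_k^{(r)}(P)$. This closure is an intersection of 0/1-polytopes and therefore a polytope. The knapsack closure is $K_1(P)$, and $K_k(P)\subseteq K_1(P)\subseteq M(P)$.

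A *$k$-row refutation* of $P$ is a sequence of inequalities whose addition makes $P$ empty, and each of which is a $k$-row cut for the polytope obtained by adding its predecessors. We place no restriction on the size of the coefficients. The length of refutations controls two other measures.

LEMMA 2.1 *Let $P\subseteq[0,1]^n$ be a rational polytope, where $n\ge2$.*

(1) *If $K_k^{(r)}(P)=\emptyset$, then $P$ has a $k$-row refutation of length at most $(4kn)^r$.*

(2) *Suppose that a branch-and-cut tree proves that $P$ has no integer point, by branching on variables and adding $k$-row cuts at its nodes. Then $P$ has a $k$-row refutation whose length is at most the total number of nodes and cuts.*

Proof. For (1), take $r$ minimal. At most $n+1$ cuts of round $r$ have no common solution. Each premise of a cut is implied by at most $n$ inequalities of the preceding round. Collecting these recursively gives at most $(n+1)\sum_{i<r}(kn)^i\le(4kn)^r$ cuts.

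For (2), traverse the tree depth-first. At a node, let $\delta(x)$ be the sum of $x_i$ over the variables fixed to 0 and of $1-x_i$ over those fixed to 1. An inequality that is valid for the face $\delta(x)=0$ of a polytope in the cube becomes valid for the whole polytope when a large multiple of $\delta(x)$ is added to its right-hand side. Applying this to a local cut and to its premises gives a global $k$-row cut that agrees with the local cut on the face.

When the traversal leaves a node, its face is empty. For a leaf this holds by assumption, and for an inner node it follows by adding the inequalities $\delta(x)\ge1$ of its two children. Hence $\delta(x)\ge1$ is a 1-row cut, and we add it. At the root it reads $0\ge1$. □

We will express Boolean circuits by equations in 0/1-variables. A NOT gate is expressed by $s+\bar s=1$. An AND gate with inputs $s,t$ and output $o_{11}$ is expressed by
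$$o_{00}+o_{01}+o_{10}+o_{11}=1,\qquad o_{00}+o_{01}+s=1,\qquad o_{00}+o_{10}+t=1 .$$
These *gate equations* have coefficients 0 and 1, and they have exactly one 0/1-solution for each input of the circuit.

**3. The Reduction** It is $\Sigma_2^p$-complete to decide whether
$$\exists y\in\{0,1\}^N\ \forall y'\in\{0,1\}^N:\ \varphi(y,y') \tag{1}$$
is true, where $\varphi$ is a Boolean formula (Stockmeyer 1976). By padding, we assume that $\varphi$ has size at most $N$ and that $N$ exceeds a suitable absolute constant. We fix
$$u:=18N^5,\qquad q:=u^5,\qquad E:=u^8,\qquad \Gamma:=EN .$$
All objects constructed below have size $N^{O(1)}$.

The polytope consists of inequalities and equations. The inequalities are designed so that any $b$ conditions out of a long list can be combined into one M-cut, for a certain number $b$. The choice of these conditions will encode $y$. The equations express the universal part of (1), in a form that gives a short refutation no other way to combine the conditions.

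**3.1 A Gap Problem for Set Families** We first create a large gap between true and false formulas. The use of codes for this purpose goes back to Umans (1999), and the next lemma is an elementary version of his idea.

LEMMA 3.1 *One can compute in polynomial time integers $b$ and $J>\Gamma b$, and a nondeterministic circuit that recognizes a family $\mathcal T$ of subsets of $[J]$, each of size at most $\Gamma b$, with the following properties.*

(1) *If the formula is true, some set $I\subseteq[J]$ of size $b$ is contained in no member of $\mathcal T$.*

(2) *If the formula is false, every subset of $[J]$ of size at most $\Gamma b$ belongs to $\mathcal T$.*

Proof. Choose a prime $\ell$ with $2\Gamma N^2<\ell\le4\Gamma N^2$. Identify $[J]$ with $[N]\times\mathbb F_\ell\times\mathbb F_\ell$ and put $b:=N\ell$. The codeword of a 0/1-string $y$ of length $t\in[N]$ is the set
$$\Big\{\Big(t,\ a,\ \sum_{i\le t}y_ia^{i-1}\Big)\ \Big|\ a\in\mathbb F_\ell\Big\}.$$
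For $y\in\{0,1\}^N$, let $I(y)$ be the union of the codewords of its $N$ non-empty prefixes. Then $|I(y)|=b$.

The codewords of distinct strings share fewer than $N$ elements. Any $2\Gamma N$ codewords therefore cover at least $2\Gamma N(\ell-\Gamma N^2)>\Gamma b$ elements. Hence a set $T$ with $|T|\le\Gamma b$ contains fewer than $2\Gamma N$ codewords. By extending prefixes one bit at a time, we can list all $y$ with $I(y)\subseteq T$ in polynomial time.

Let $T\in\mathcal T$ if $|T|\le\Gamma b$ and, for every listed $y$, there is a $y'$ for which $\varphi(y,y')$ is false. This is an NP condition, and (2) is immediate. For (1), take $I=I(y)$ for a string $y$ that makes the formula true. □

**3.2 The Inequalities** Put
$$h:=\lceil\log_2(4J)\rceil,\qquad G:=4^h,\qquad Q:=G^b,\qquad L:=2h(b+1)-1 .$$
For each $j\in[J]$ we introduce a *block* of variables $\xi_{jt0},\xi_{jt1}$, where the *level* $t$ ranges over $0,\dots,L$. Apart from the cube constraints, the only inequalities of our polytope are
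$$0\le f_j(\xi)\le1\quad(j\in[J]),\qquad\text{where } f_j(\xi):=\sum_{t=0}^L(-2)^t(\xi_{jt0}+\xi_{jt1}) . \tag{2}$$

Let $\mathcal N$ be the set of 0/1-vectors $\xi$ for which there are integers $\gamma_j,\eta_j$ with
$$f_j(\xi)=Q\gamma_j+\eta_j,\qquad |\gamma_j|<G,\qquad \eta_j\in\{0,1\},\qquad \{j\mid\gamma_j=0\}\in\mathcal T .$$
No member of $\mathcal N$ satisfies (2), because $[J]\notin\mathcal T$. The set $\mathcal N$ is recognized by a nondeterministic circuit of polynomial size. Its gate equations, with the output fixed to 1, give 0/1-matrices $B$ and $C$ such that a 0/1-vector $\xi$ lies in $\mathcal N$ if and only if $B\zeta+C\xi=\mathbf 1$ has a 0/1-solution $\zeta$.

**3.3 The Equations** The equations will force $\xi\in\mathcal N$. We cannot simply add $B\zeta+C\xi=\mathbf 1$, since a refutation could then fix the gate variables that represent the $\gamma_j$ one at a time. We therefore provide many places for the certificate $\zeta$, and let the pigeonhole principle guarantee that one of them is used.

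Consider the complete $u$-partite graph on $[u]\times[q]$, and let $D$ be its edge set. A vector $\sigma\in\mathcal S:=[q]^u$ describes a clique with one vertex in each part. Let $\mathcal X$ be the set of all maps $\chi:[u]\times[q]\to[u-1]$, which we call colorings. A *collision* of $(\sigma,\chi)$ is a pair $\{i,i'\}$ of distinct parts with $\chi(i,\sigma_i)=\chi(i',\sigma_{i'})$. Every $(\sigma,\chi)$ has a collision. Let $\alpha_d\in\{0,1\}$ indicate that the edge $d$ lies in the clique, and let $\beta_d\in\{0,1\}$ indicate that its ends have the same color. Collisions correspond to edges with $\alpha_d+\beta_d=2$.

We divide the pairs of parts into $N^3$ *groups* so that each group contains $9N^2$ of the disjoint pairs $\{2i-1,2i\}$. We call the latter pairs *special*. An edge belongs to the group of its two parts. For a group $g$, let $\lambda^g_d:=\alpha_d+\beta_d$ if $d$ belongs to $g$, and $\lambda_d^g:=0$ otherwise.

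For parameters $\lambda\in\{0,1,2\}^D$ and a 0/1-vector $\xi$, consider the system
$$\begin{aligned}
w+r+\tau\mathbf 1&=\mathbf 1+\lambda, & \tau+\bar\tau&=1, & \xi'+\xi''&=\xi,\\
\xi''+\xi'''+\tau\mathbf 1&=\mathbf 1, & B\zeta+C\xi'+\bar\tau\mathbf 1&=\mathbf 1
\end{aligned}\tag{3}$$
in the variables $v=(w,r,\tau,\bar\tau,\xi',\xi'',\xi''',\zeta)$, where $\tau$ and $\bar\tau$ are scalars. We abbreviate it as $Av=\theta(\lambda,\xi)$. Here $\theta$ is affine and $A$ is a 0/1-matrix. Let $V$ be the number of columns of $A$. One solution of (3) is
$$v^0(\lambda,\xi):=(\lambda,\ \mathbf 1,\ 0,\ 1,\ 0,\ \xi,\ \mathbf 1-\xi,\ 0).$$
It is a 0/1-vector unless $\lambda$ has an entry 2.

LEMMA 3.2 *If $\lambda$ has an entry 2 and (3) has a 0/1-solution, then $\xi\in\mathcal N$. Conversely, if $\xi\in\mathcal N$, then for every $\lambda\in\{0,1,2\}^D$ there is a 0/1-solution $v^1$ with $v^1-v^0(\lambda,\xi)\in\{-1,0,1\}^V$.*

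Proof. An entry 2 forces $\tau=1$. Then $\bar\tau=0$, $\xi''=0$ and $\xi'=\xi$, so that $B\zeta+C\xi=\mathbf 1$. For the converse, take these values together with $\xi'''=0$, a certificate $\zeta$, $w_d=\min\{1,\lambda_d\}$ and $r=\lambda-w$. □

Put $m:=64EV^2$. Besides $\xi$, the polytope has variables for binary encodings of $\sigma$, of $\chi$, and of a *selector* $p_g\in[m]$ for each group $g$. A bit string that encodes no admissible number is read as 1. Three separate circuits compute the $\alpha_d$ from $\sigma$, the $\beta_d$ from $\chi$, and the indicators $\pi_{gl}$ of the events $p_g=l$ from the selectors. Further AND gates compute the products of each $\pi_{gl}$ with each $\alpha_d$, each $\beta_d$ and each entry of $\xi$. We include all their gate equations.

Finally, for each group $g$ and each $l\in[m]$, we introduce a *copy* $(v_{gl},z_{gl},\bar z_{gl})$ with the equations
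$$Av_{gl}=\pi_{gl}\,\theta(\lambda^g,\xi)+z_{gl},\qquad z_{gl}+\bar z_{gl}=(1-\pi_{gl})\mathbf 1 . \tag{4}$$
These are linear, because all the products are available as variables. Let $n$ be the total number of variables. We define $P\subseteq[0,1]^n$ by (2), (4) and the gate equations.

LEMMA 3.3 *The polytope $P$ contains no integer point. If the formula (1) is true, there is an integral affine function $H$ of polynomial encoding length such that $0\le H\le Q-1$ holds on $P$, but at no point of $\{0,1\}^n$.*

Proof. Consider a 0/1-solution of the equations. Some group $g$ contains a collision. For $l=p_g$, equations (4) give $z_{gl}=0$ and reduce to (3). Hence $\xi\in\mathcal N$ by Lemma 3.2, and (2) is violated.

Now let the formula be true, and let $I=\{j_0,\dots,j_{b-1}\}$ be as in Lemma 3.1. Put $F:=\sum_{i<b}G^if_{j_i}$. By (2), we have $0\le F\le Q-1$ on $P$. For $\xi\in\mathcal N$,
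$$F(\xi)=Q\sum_{i<b}G^i\gamma_{j_i}+\sum_{i<b}G^i\eta_{j_i}.$$
Some $\gamma_{j_i}$ is nonzero by the choice of $I$. Since $|\gamma_j|<G$, the first sum is a nonzero integer. The second sum lies in $[0,Q-1]$. Therefore $F(\xi)\notin[0,Q-1]$.

Write the equations of $P$ as $e_1(x)=0,\ e_2(x)=0,\dots$ with integral affine functions $e_i$. Choose an integer $\nu$ of polynomial encoding length that exceeds $|F|+Q$ and all $|e_i|$ on the cube, and let $H:=F+\sum_{i\ge1}\nu^ie_i$. Then $H=F$ wherever the equations hold. At a 0/1-point that violates an equation, $\sum_i\nu^ie_i$ is a nonzero multiple of $\nu$, and hence $|H|>Q$. □

**4. Bounds on the Number of Cuts** We now show that $P$ has no short refutation if the formula is false. The plan is to evaluate a refutation at integer points $x(\sigma,\chi)$ that satisfy all constraints of $P$, except that each collision produces a coordinate equal to 2. Filmus, Hrubeš, and Lauria (2016) used a substitution of this kind against Gomory-Chvátal cuts, whose derivation is sound at all integer points. The derivation of a $k$-row cut is sound only at 0/1-points.

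Our main step is to randomize the points $x(\sigma,\chi)$ so that, for a fixed cut, many of them have a 0/1-point on the same side of the cut and of all its premises. The refutation then turns into a proof that a clique on $u$ vertices cannot be colored properly with $u-1$ colors, and such proofs are long.

**4.1 Pseudo-Solutions** For a variable $o$ of a block, let $S(o)$ consist of $o$ and the two variables of that block on the next lower level. On level 0, let $S(o):=\{o\}$. The coefficients of $S(o)$ in $f_j$ add up to 1 if $o$ is on level 0, and to 0 otherwise.

We draw a random vector $\xi$ as follows, independently for each block. Choose a *mode* $(i,i')\in\{0,1\}^2$ uniformly, and call the variables $\xi_{jti}$ with $t\equiv i'\pmod 2$ *active*. The sets $S(o)$ of the active variables are disjoint. For each active $o$, toss a fair coin and assign its value to all of $S(o)$. Set the remaining variables to 0. The resulting vector satisfies (2).

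A *seed* consists of this vector $\xi$, selectors $p_g\in[m]$, *labels* $s_{gl}\in[V]$, and bits $\omega_{gl}$. The selectors, labels and bits are uniform, and all choices are independent. For $s\in[V]$, let $\delta_{gls}\in\mathbb Z^n$ be equal to $(\mathbf e_s,A\mathbf e_s,-A\mathbf e_s)$ on the copy $(g,l)$ and zero elsewhere, where $\mathbf e_s$ is a unit vector.

Given a seed and $(\sigma,\chi)\in\mathcal S\times\mathcal X$, we define the *pseudo-solution* $x(\sigma,\chi)$. The inputs are $\xi$ and fixed encodings of $\sigma$, $\chi$ and $p$. The gate variables take their correct values. The copy $(g,l)$ takes the value

- $(v^0(\lambda^g,\xi),0,0)$ if $l=p_g$,
- $(0,0,\mathbf 1)$ if $l>p_g$,
- $(0,0,\mathbf 1)+\omega_{gl}(\mathbf e_s,A\mathbf e_s,-A\mathbf e_s)$ with $s=s_{gl}$ if $l<p_g$.

This point satisfies (2) and all equations. All its entries are 0 or 1, with one exception: for each edge $d$ that corresponds to a collision, $w_d=2$ in the selected copy of the group of $d$.

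For fixed $p$, every gate variable depends only on $\sigma$, only on $\chi$, or on a single entry of $\xi$. Consequently,
$$x(\sigma,\chi)=x^{p}(\sigma)+\tilde x^{p}(\chi)+\Xi^p\xi+\Omega,\qquad \Omega:=\sum_g\sum_{l<p_g}\omega_{gl}\,\delta_{gls_{gl}}, \tag{5}$$
where the integral vector functions $x^p,\tilde x^p$ and the integral matrix $\Xi^p$ depend only on $p$. The definition of $x(\sigma,\chi)$, the description of its entries and (5) remain valid for an arbitrary 0/1-vector in place of $\xi$.

**4.2 Two Lemmas on Random Sums** We call a value of a random variable *rare* if its probability is less than $2^{-E}$. The first lemma says that a random subset sum is usually either rare or able to absorb the next summand. It is an almost-periodicity statement in the spirit of Croot and Sisask (2010), which we prove with a truncated entropy.

LEMMA 4.1 *Let $c_1,\dots,c_t$ be elements of an abelian group, let $\omega_1,\dots,\omega_t$ be independent fair bits, and put $Y_p:=\sum_{l<p}\omega_lc_l$. Call $p\in[t]$ critical if the value of $Y_p$ is not rare and at least one of $Y_p+c_p$ and $Y_p-c_p$ is not a possible value of $Y_p$. Then the expected number of critical indices is at most $32E$.*

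Proof. Let $\epsilon:=2^{-E}$ and $\Phi(a):=(a+\epsilon)\ln(1+a/\epsilon)$ for $a\ge0$. This function is nonnegative and satisfies $\Phi(0)=0$, $\Phi(1)\le2E$ and $\Phi''(a)=1/(a+\epsilon)$. For $a\ge\epsilon$ we have $\Phi''\ge1/(2a)$ on $[0,a]$, and thus
$$\tfrac12\Phi(0)+\tfrac12\Phi(a)-\Phi(a/2)\ge a/16. \tag{6}$$
Let $\mu_p$ be the probability mass function of $Y_p$, and let $\Phi_p:=\sum_y\Phi(\mu_p(y))$. Then
$$\Phi_p-\Phi_{p+1}=\sum_y\Big[\tfrac12\Phi(\mu_p(y))+\tfrac12\Phi(\mu_p(y-c_p))-\Phi\Big(\frac{\mu_p(y)+\mu_p(y-c_p)}2\Big)\Big].$$
All terms are nonnegative by convexity. A value $y$ that makes $p$ critical occurs in a term whose other mass is zero, and distinct values give distinct terms. By (6), the probability that $p$ is critical is at most $16(\Phi_p-\Phi_{p+1})$. These bounds add up to at most $16\Phi_1=16\Phi(1)\le32E$. □

The second lemma shows that a linear function cannot combine many of the conditions (2) without becoming very spread out. This is the only place where we use that the formula is false.

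LEMMA 4.2 *Suppose that the formula (1) is false. Let $\psi$ be a homomorphism from the lattice of integral vectors $\xi$ to an abelian group, and let $W$ be a set of at most $2^E$ group elements. For the random vector $\xi$, the probability that $\psi(\xi)\in W$ and $\psi(\xi)\notin\psi(\mathcal N)$ is at most $2^{1-E/2}$.*

Proof. For a variable $o$, let $c(o)$ be the image of its unit vector under $\psi$, and let $\hat c(o):=\sum_{o'\in S(o)}c(o')$. Choose a maximal collection $o_1,\dots,o_r$ of variables from distinct blocks such that all $2^r$ subset sums of $\hat c(o_1),\dots,\hat c(o_r)$ are distinct.

Suppose first that $r\ge16E$. The $o_i$ are active independently, each with probability $1/4$. By the Chernoff bound, at least $2E$ of them are active, except with probability $e^{-E/2}$. Fix such modes, and fix all coins other than those of the active $o_i$. The remaining coins determine $\psi(\xi)$ injectively. Hence $\Pr[\psi(\xi)\in W]\le e^{-E/2}+2^{E}2^{-2E}\le2^{1-E/2}$.

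Now suppose that $r<16E$. Call a block *ordinary* if it contains no $o_i$. By maximality, for every variable $o$ of an ordinary block, $\hat c(o)$ is a combination of the $\hat c(o_i)$ with coefficients in $\{-1,0,1\}$. We obtain $c(o)$ from $\hat c(o)$ by subtracting the two values of $c$ on the next lower level. By induction, if $o$ is on level $t$, then $c(o)$ is an integral combination of the $\hat c(o_i)$ with coefficients of absolute value at most $2^{t+1}-1$.

Fix the modes. In each block, exactly $h$ active variables lie on the levels $2hb,\dots,L$. Let $X$ be the vector of the values of these variables in the ordinary blocks. It is uniformly distributed. The sum $c(X):=\sum_oc(o)X_o$ takes at most
$$(Jh\,2^{L+3})^{16E}\le2^{128Ehb}$$
values. Put $\Lambda:=129Ehb$, and call $X$ *stuck* if every 0/1-vector $X'$ with $c(X')=c(X)$ agrees with $X$ on at least $\Lambda$ ordinary blocks.

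Two independent uniform vectors agree on at least $\Lambda$ blocks with probability at most $(J2^{-h})^\Lambda\le4^{-\Lambda}$. Any two stuck vectors with the same value of $c$ agree on that many blocks. The stuck vectors with a given value therefore have total probability at most $2^{-\Lambda}$. It follows that $X$ is stuck with probability at most $2^{128Ehb-\Lambda}\le2^{-E}$.

If $X$ is not stuck, choose $X'$ with $c(X')=c(X)$ that agrees with it on fewer than $\Lambda$ blocks. Let $\xi^*$ arise from $\xi$ by replacing $X$ with $X'$ and changing no other entry. Then $\psi(\xi^*)=\psi(\xi)$. The difference $f_j(\xi^*)-f_j(\xi)$ is a signed sum of distinct powers $2^t$ with $2hb\le t\le L$. It therefore equals $Q\gamma_j$ for an integer $\gamma_j$ with $|\gamma_j|<G$, and it vanishes only if block $j$ is unchanged. Since $h=O(\log N)$, the number of unchanged blocks is at most $16E+\Lambda\le145Ehb\le\Gamma b$. By Lemma 3.1 they form a member of $\mathcal T$. As $f_j(\xi)\in\{0,1\}$, we conclude that $\xi^*\in\mathcal N$. □

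**4.3 The Effect of a Single Cut** The points that satisfy the premises of an $N$-row cut but violate the cut form an intersection of $N+1$ half-spaces without 0/1-points. We show that such a region is likely to miss all pseudo-solutions associated with some group.

LEMMA 4.3 *Suppose that the formula (1) is false. Let $R$ be an intersection of $N+1$ open or closed half-spaces with $R\cap\{0,1\}^n=\emptyset$. With probability at least $1-2^{-2N}$ over the seed, there is a group $g$ such that $x(\sigma,\chi)\notin R$ whenever all collisions of $(\sigma,\chi)$ lie in $g$.*

Proof. Only points of $\{0,1,2\}^n$ will occur. On this set, each half-space agrees with one of the form $cx\le c_0$ with integral coefficients of absolute value at most $(2n+2)^{n+1}$. To see this, apply Cramer's rule to the feasible system in $(c,c_0)$ that requires $cx\le c_0$ for the points inside and $cx\ge c_0+1$ for the points outside. We assume that all half-spaces have this form.

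We first round each normal vector at a scale that depends on the seed. For a half-space $cx\le c_0$, let
$$\mu:=\min_{\sigma,\chi}\big|c\,x(\sigma,\chi)-c_0-\tfrac12\big| .$$
Let $e$ be the integer with $2^e\le\mu/(3n)<2^{e+1}$, and put $\tilde c:=\lfloor2^{-e}c\rfloor$. Since $1/2\le\mu\le(2n+2)^{n+2}$, there are $O(n\log n)\le2^N$ possible values of $e$. For every $x\in\{0,1,2\}^n$,
$$0\le cx-2^e\tilde cx\le2n2^e<\mu. \tag{7}$$
Let $\psi:\mathbb Z^n\to\mathbb Z^{N+1}$ have the rounded vectors $\tilde c$ as its rows. By (7), if a pseudo-solution $x$ lies in $R$, then so does every $x^*\in\{0,1,2\}^n$ with $\psi(x^*)=\psi(x)$.

A pseudo-solution $x$ that attains $\mu$ satisfies $|\tilde cx-2^{-e}(c_0+\frac12)|\le8n$. By (5), we obtain
$$\psi(\Xi^p\xi)+\psi(\Omega)\in W \tag{8}$$
for a set $W$ that depends only on $p$ and the $N+1$ exponents, and has size
$$|W|\le(17n\,|\mathcal S|\,|\mathcal X|)^{N+1}\le2^{(N+1)u^7}\le2^{E/2}.$$

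Now fix an arbitrary tuple of exponents, and with it $\psi$, before the seed is drawn. For a group $g$ and $s\in[V]$, put
$$Y_{gs}:=\sum_{l<p_g,\ s_{gl}=s}\omega_{gl}\,\psi(\delta_{gls}).$$
Then $\psi(\Omega)=\sum_{g,s}Y_{gs}$. Rare and possible values of $Y_{gs}$ refer to its distribution given the selectors and the labels. Call $(g,s)$ *critical* if $Y_{gs}$ is not rare and at least one of $Y_{gs}\pm\psi(\delta_{gp_gs})$ is not a possible value. We bound the probabilities of three events.

(a) *Every group $g$ has a critical pair $(g,s)$.* Fix $g$ and $s$, and let $\mathcal C_l$ be the event that $(g,s)$ would be critical for $p_g=l$. Condition on the labels and apply Lemma 4.1 to the subsequence with label $s$. This gives $\sum_l\Pr[\mathcal C_l\text{ and }s_{gl}=s]\le32E$. The event $\mathcal C_l$ depends only on labels and bits with index less than $l$, so it is independent of $s_{gl}$. Hence $\sum_l\Pr[\mathcal C_l]\le32EV$. As $p_g$ is uniform, group $g$ has a critical pair with probability at most $32EV^2/m=1/2$. The groups are independent, and so (a) has probability at most $2^{-N^3}$.

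(b) *Condition (8) holds and some $Y_{gs}$ is rare.* Condition on everything except the bits that occur in $Y_{gs}$. Then (8) confines $Y_{gs}$ to a translate of $W$. Hence (b) has probability at most $N^3V\,2^{E/2}\,2^{-E}$.

(c) *Condition (8) holds and no $\xi^*\in\mathcal N$ satisfies $\psi(\Xi^p\xi^*)=\psi(\Xi^p\xi)$.* Condition on the selectors, the labels and the bits $\omega_{gl}$. Lemma 4.2, applied to $\psi\circ\Xi^p$ and $W-\psi(\Omega)$, bounds the probability by $2^{1-E/2}$.

Each of the three bounds is at most $2^{-N^3}$, and there are at most $2^{N(N+1)}$ tuples of exponents. With probability at least $1-2^{-2N}$, none of the events occurs for any tuple.

Consider such a seed and the tuple that it determines. Since (8) holds, no $Y_{gs}$ is rare, and there is a $\xi^*\in\mathcal N$ with $\psi(\Xi^p\xi^*)=\psi(\Xi^p\xi)$. Let $g$ be a group without a critical pair. Suppose that $x=x(\sigma,\chi)\in R$ and that all collisions lie in $g$. We turn $x$ into a 0/1-point with the same image under $\psi$.

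First, replace $\xi$ by $\xi^*$ in (5). This preserves $\psi(x)$. The only entries outside $\{0,1\}$ are in the selected copy of $g$, where $v_{gp_g}=v^0(\lambda^g,\xi^*)$.

Second, replace this vector by the 0/1-solution $v^1$ of Lemma 3.2. The difference $\Delta:=v^1-v^0(\lambda^g,\xi^*)$ lies in $\{-1,0,1\}^V$ and satisfies $A\Delta=0$. The point therefore changes by exactly $\sum_s\Delta_s\delta_{gp_gs}$.

Third, $Y_{gs}-\Delta_s\psi(\delta_{gp_gs})$ is a possible value of $Y_{gs}$ for every $s$. Change the bits that occur in $Y_{gs}$ so that this value is attained. Different labels $s$ involve different copies, and these copies remain 0/1-vectors.

The second and third changes cancel under $\psi$. We have found a 0/1-point in $R$, which is a contradiction. □

**4.4 Cliques and Colorings** A *triangle* is a set of the form $\{(\sigma,\chi)\mid a(\sigma)>a'(\chi)\}$, where $a$ and $a'$ are real functions. By (5), for a fixed seed, the pairs whose pseudo-solution violates a given inequality form a triangle.

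Pudlák (1997) proved an exponential lower bound for cutting-plane proofs about cliques and colorings. We need a version in which each step is sound for only one group. The proof uses the spread families of Alweiss, Lovett, Wu, and Zhang (2021), in a manner similar to Lovett, Meka, Mertz, Pitassi, and Zhang (2022).

LEMMA 4.4 *Consider a sequence $T_1,T_2,\dots$ of at most $2^{3N-1}$ triangles. Suppose that each $T_t$ has a group $g_t$ and at most $N$ earlier triangles, called its parents, with the following property: every pair in $T_t$ whose only collision lies in $g_t$ belongs to a parent. Then no $T_t$ equals $\mathcal S\times\mathcal X$.*

Proof. A *kernel* is a set $Z\subseteq[u]$ with $|Z|\le3N$, together with a vector $\kappa\in[q]^Z$. A non-empty family $\mathcal F\subseteq\mathcal S$ is *spread* with this kernel if all its members agree with $\kappa$ on $Z$ and, for every $I\subseteq[u]\setminus Z$, at most a fraction $(2/q)^{|I|}$ of them take any prescribed values on $I$.

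Every subset of $\mathcal S$ of density at least $2^{-3N}$ contains a spread family. Indeed, choose a maximal $Z$ such that at least a fraction $(2/q)^{|Z|}$ of the subset agrees with some $\kappa$ on $Z$, and let $\mathcal F$ consist of these members. Then $q^{u-|Z|}\ge(2/q)^{|Z|}2^{-3N}q^u$, so $|Z|\le3N$. The family is spread by maximality.

We construct decreasing sequences $\mathcal S=\mathcal S_0\supseteq\mathcal S_1\supseteq\cdots$ and $\mathcal X=\mathcal X_0\supseteq\mathcal X_1\supseteq\cdots$, whose densities drop by at most $2^{-3N}$ in each step. We also construct sets $Z_t(\sigma)\subseteq[u]$ of size at most $3N$, for $\sigma\in\mathcal S_t$, such that
$$\text{every }(\sigma,\chi)\in T_t\cap(\mathcal S_t\times\mathcal X_t)\text{ has a collision inside }Z_t(\sigma). \tag{9}$$
This proves the lemma. Indeed, both $\mathcal S_t$ and $\mathcal X_t$ have density at least $1/2$. For fixed $\sigma\in\mathcal S_t$, a random coloring has a collision inside $Z_t(\sigma)$ with probability at most $\binom{3N}{2}/(u-1)<1/2$.

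Suppose that the construction has been carried out up to $t-1$, and let $T_t$ be given by $a(\sigma)>a'(\chi)$. For each kernel of a spread family in $\mathcal S_{t-1}$, select one such family $\mathcal F$ for which $\min_{\mathcal F}a$ is largest. Let $\mathcal S_t$ consist of those $\sigma\in\mathcal S_{t-1}$ that agree with one of these kernels $(Z,\kappa)$ and satisfy $a(\sigma)\le\min_{\mathcal F}a$ for its selected family. Let $Z_t(\sigma):=Z$ for one such kernel. In every spread family in $\mathcal S_{t-1}$, a member that minimizes $a$ belongs to $\mathcal S_t$. Hence $\mathcal S_{t-1}\setminus\mathcal S_t$ contains no spread family, and its density is less than $2^{-3N}$.

For $\sigma\in\mathcal S_{t-1}$, let $U(\sigma)$ be the union of the sets $Z_{t'}(\sigma)$ over the parents $T_{t'}$. Then $|U(\sigma)|\le3N^2$. Consider a selected family $\mathcal F$ with kernel $(Z,\kappa)$. At least $6N^2$ special pairs of $g_t$ are disjoint from $Z$, and each $U(\sigma)$ meets at most half of them. We can therefore choose such a pair $\{i,i'\}$ for which
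$$\mathcal F':=\{\sigma\in\mathcal F\mid U(\sigma)\cap\{i,i'\}=\emptyset\}$$
contains at least half of $\mathcal F$. Then $\mathcal F'$ is spread with $4/q$ in place of $2/q$.

Let $\mathcal X_t$ consist of those $\chi\in\mathcal X_{t-1}$ with the following property: for every selected family and every map $\phi:[u]\setminus Z\to[u-1]$, some $\sigma'\in\mathcal F'$ satisfies $\chi(j,\sigma'_j)=\phi(j)$ for all $j\notin Z$.

To bound the loss, fix a selected family and $\phi$. For a random coloring, each vertex in a part $j\notin Z$ receives the color $\phi(j)$ independently with probability $1/(u-1)$. The set of these vertices stochastically dominates the union of $u^3/4$ independent random sets, each of which contains every vertex independently with probability $\rho:=4/u^4$. Let $Y$ count the members of $\mathcal F'$ whose vertices outside $Z$ all lie in one such set. Summing over the sets $I$ on which two members agree, we obtain
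$$\frac{\mathbb E[Y^2]}{\mathbb E[Y]^2}\le\sum_{I\subseteq[u]\setminus Z}\Big(\frac{4}{q\rho}\Big)^{|I|}\le(1+1/u)^u<3 .$$
Thus $Y>0$ with probability at least $1/3$. The density lost in passing to $\mathcal X_t$ is at most $(q+1)^uu^u(2/3)^{u^3/4}\le2^{-3N}$.

It remains to verify (9). Let $(\sigma,\chi)\in T_t\cap(\mathcal S_t\times\mathcal X_t)$, and let $(Z,\kappa)$, $\mathcal F'$ and $\{i,i'\}$ be the objects associated with $\sigma$. Suppose that there is no collision inside $Z$. The injective map $j\mapsto\chi(j,\kappa_j)$ on $Z$ then extends to a map $[u]\to[u-1]$ that identifies $i$ with $i'$ and no other two parts. Since $\chi\in\mathcal X_t$, there is a $\sigma'\in\mathcal F'$ such that $\{i,i'\}$ is the only collision of $(\sigma',\chi)$.

We have $a(\sigma')\ge a(\sigma)>a'(\chi)$. Hence $(\sigma',\chi)$ lies in $T_t$, and so in a parent. By (9) for that parent, $\{i,i'\}\subseteq U(\sigma')$. This contradicts $\sigma'\in\mathcal F'$. □

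We can now prove the main result.

THEOREM 4.1 *There are a constant $\varepsilon>0$ and a polynomial-time algorithm with the following properties. Given a formula of the form (1), the algorithm returns a system of linear inequalities, with integer coefficients in binary, that defines a non-empty polytope $P\subseteq[0,1]^n$ without integer points, where $n\ge N$.*

(i) *If the formula is true, there is an M-cut that is violated by every point of $P$.*

(ii) *If the formula is false and $1\le k\le n^\varepsilon$, every $k$-row refutation of $P$ has more than $2^{n^\varepsilon}$ cuts. The same bound holds for the number of nodes and cuts in a branch-and-cut tree that uses $k$-row cuts and branches on variables. Moreover, $K_k^{(r)}(P)\ne\emptyset$ for all $r\le n^\varepsilon$.*

Proof. Take the polytope of Section 3, which has no integer point by Lemma 3.3. For any seed, the average of all pseudo-solutions lies in $P$, because the average of $\alpha_d+\beta_d$ is $q^{-2}+(u-1)^{-1}\le1$. Thus $P\neq\emptyset$.

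If the formula is true, take $H$ from Lemma 3.3. Every 0/1-point with $H\le Q-1$ satisfies $H\le-1$. The M-cut in the direction of $H$ therefore implies $H\le-1$, whereas $H\ge0$ on $P$. This proves (i).

Let the formula be false, and suppose that $P$ has an $N$-row refutation with at most $2^N$ cuts. We may assume that the polytope becomes empty only after the last cut. Each premise is then implied by a nonnegative combination of at most $n$ constraints of $P$ and earlier cuts. The final contradiction $0\le-1$ is a combination of at most $n+1$ such inequalities. We form these combinations one term at a time. This gives a sequence of at most $(2n+3)(N2^N+1)+2^N\le2^{3N-1}$ inequalities that ends with $0\le-1$. Each of them is a constraint of $P$, or follows over $\mathbb R^n$ from at most two earlier ones, or is a cut whose premises occur earlier.

By Lemma 4.3 and a union bound, some seed satisfies the conclusion of that lemma for the regions of all cuts simultaneously. Fix this seed. Let $T_t$ be the triangle of pairs whose pseudo-solution violates the $t$-th inequality. We check the hypothesis of Lemma 4.4.

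- For a cut, take its premises as parents, and take the group given by Lemma 4.3.
- For a consequence over $\mathbb R^n$, take the inequalities from which it follows, and any group.
- For a constraint of $P$, take no parents. Its triangle is empty unless it is the bound $w_d\le1$ in the selected copy of the group of $d$. In that case every pair in the triangle has a collision in this group, and we take any other group.

The last triangle is $\mathcal S\times\mathcal X$, which contradicts Lemma 4.4.

Finally, $n\le N^{c}$ for an absolute constant $c$. Put $\varepsilon:=1/(2c)$, so that $n^\varepsilon\le\sqrt N$. Since $(4Nn)^{\sqrt N}\le2^N$, the remaining statements in (ii) follow from Lemma 2.1. □

**5. Complexity of the Closures** In this section, $P\subseteq[0,1]^n$ is an arbitrary non-empty rational polytope given by inequalities. We write $\mathrm{cl}(P)$ for either $M(P)$ or $K_k(P)$ with a fixed $k\ge1$. The *validity problem* asks whether a given rational inequality holds on $\mathrm{cl}(P)$. The *membership problem* asks whether a given rational point lies in $\mathrm{cl}(P)$.

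For the upper bounds we need cuts of small encoding length. The argument for M-cuts follows the polyhedrality proof of Dunkel and Schulz (2012).

LEMMA 5.1 *The set $\mathrm{cl}(P)$ is described by inequalities whose encoding length is polynomial in that of $P$. Every rational $\bar x\notin\mathrm{cl}(P)$ violates a valid inequality for $\mathrm{cl}(P)$ that has a certificate of validity checkable in coNP. The inequality and the certificate have size polynomial in the encoding lengths of $P$ and $\bar x$.*

Proof. An inequality $ax\le a_0$ is implied by the M-cut with the same normal vector if and only if, for some $Y\subseteq\{0,1\}^n$,
$$az\le a_0\quad(z\in\{0,1\}^n\setminus Y),\qquad az>av\quad(z\in Y,\ v\text{ a vertex of }P). \tag{10}$$
This property of $(a,a_0)$ is in coNP, since it says that no 0/1-point satisfies $a_0<az\le a_P$.

Every row of (10) has polynomial size. If (10) is feasible, its rational solutions are dense in the cone obtained by replacing $>$ with $\ge$. This cone has generators of polynomial size, and the generators for all feasible $Y$ describe $M(P)$. If $\bar x$ violates an M-cut, add the condition $a\bar x>a_0$ to the corresponding system. The resulting system is feasible and therefore has a solution of polynomial size.

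The closure $K_k(P)$ is an intersection of 0/1-polytopes, each of which is described by inequalities of size polynomial in $n$. The premises serve as certificates. They can be chosen of polynomial size: let $Y$ be the set of 0/1-points that violate a premise, and replace the premise by $ax\le a_P$ for a small solution $a$ of the second part of (10). □

THEOREM 5.1 *The validity problem is $\Sigma_2^p$-complete for the M-closure, for the knapsack closure, and for $K_k$ with any fixed $k\ge1$. It remains $\Sigma_2^p$-hard for the inequality $0x\le-1$ and polytopes without integer points.*

Proof. Pad the formula so that $k\le n^\varepsilon$. By Theorem 4.1, the closure of the resulting polytope is empty if and only if the formula is true. This proves hardness.

By Lemma 5.1, the vertices of $\mathrm{cl}(P)$ have polynomial size. Hence we can compute $\eta>0$ of polynomial size such that $cx\le c_0$ is valid if and only if no point of $\mathrm{cl}(P)$ satisfies $cx\ge c_0+\eta$. The ellipsoid method decides, in oracle-polynomial time, the emptiness of a polyhedron that is given by a separation oracle and a bound on its facet complexity (Grötschel, Lovász, and Schrijver 1988, Section 6.4). If the polyhedron is empty, every query is answered by a violated inequality. We guess these answers and their certificates. We accept if the method reports emptiness and all certificates are correct. The last condition is in coNP, so the problem is in $\Sigma_2^p$. □

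The argument for containment in coNP given by Dunkel and Schulz (2012, Theorem 5.2) assumes that an inequality is valid for $M(P)$ only if it is implied by the M-cut with the same normal vector. This fails already for $P=\{1/2\}\subseteq[0,1]$ and the inequality $0x\le-1$. Theorem 5.1 shows that their statement cannot be repaired unless NP = coNP.

THEOREM 5.2 *For the closures in Theorem 5.1, the membership problem lies in $\Pi_2^p$ and is $\Sigma_2^p$-hard under polynomial-time Turing reductions.*

Proof. Containment follows from Lemma 5.1. For hardness, take $P$ from Theorem 4.1 and add two variables $t_1,t_2$. Define $\hat P\subseteq[0,1]^{n+2}$ by replacing each inequality $ax\le a_0$ of $P$ with
$$ax\le a_0+(\|a\|_1+|a_0|)(2-t_1-t_2).$$
All 0/1-points with $t_1+t_2\le1$ belong to $\hat P$. Hence $\mathrm{cl}(\hat P)$ contains a known ball.

On the face $t=(1,1)$, every $k$-row cut for $\hat P$ restricts to a $k$-row cut for $P$. If the formula is false, the maximum of $t_1+t_2$ over $\mathrm{cl}(\hat P)$ is therefore 2.

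If the formula is true, let $\hat H:=H+\nu'(t_1+t_2-2)$ for a large integer $\nu'$. Then $\hat H\le Q-1$ is valid for $\hat P$, and no 0/1-point satisfies $0\le\hat H\le Q-1$. The associated M-cut removes the face $t=(1,1)$. By Lemma 5.1, the maximum is at most $2-\eta$ for a computable $\eta>0$ of polynomial size.

By a theorem of Yudin and Nemirovskii, a linear function can be maximized to within $\eta/3$ in oracle-polynomial time over a convex body given by a membership oracle, an inner ball and an outer ball (Grötschel, Lovász, and Schrijver 1988, Section 4.3). This distinguishes the two cases. □

The exponential gap in Theorem 4.1 also limits algorithms that make no attempt to compute a closure. Suppose that an algorithm outputs a refutation with $n^\varepsilon$-row cuts, or a branch-and-cut tree with such cuts and variable branching, together with the premises of the cuts.

COROLLARY 5.1 *Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no such algorithm with an NP oracle succeeds in polynomial time on all polytopes that can be made empty by one M-cut.*

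Proof. Run the algorithm on the polytope of Theorem 4.1 for the permitted time, and check its output with the oracle. For sufficiently large $N$, a correct output is obtained if and only if the formula is true. □

For a true formula, $H\ge0$ and $H\le Q-1$ follow by linear combination from the constraints, and they have no common 0/1-solution. This gives a semantic cutting planes refutation of polynomial size. Under the same complexity assumption, semantic refutations of systems of linear inequalities therefore cannot be found with an NP oracle in time polynomial in the sizes of the input and of the smallest refutation.

**6. Concluding Remarks** The inequalities (2) have coefficients of exponential magnitude, and we do not know whether Theorem 4.1 holds for polytopes given in unary or for the standard relaxations of CNF formulas. We have made no attempt to optimize $\varepsilon$. It also remains open whether membership in the M-closure is $\Pi_2^p$-hard under many-one reductions.

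Large coefficients in the cuts themselves cannot be avoided. An M-cut with polynomially bounded coefficients can be verified by dynamic programming, so the existence of such a cut that makes $P$ empty is an NP property. It would be interesting to know whether every M-cut of this restricted kind can be derived by polynomially many Gomory-Chvátal cuts.
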